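# Oracle Complexity of Multiclass Learning with Non-convex Metrics and Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far reductions from complex multiclass metrics to cost-sensitive learning extend beyond convex metrics. Narasimhan et al. (2022) showed that polynomially many calls to a cost-sensitive learner with excess risk $\rho$ optimize any convex Lipschitz function of the $n\times n$ confusion matrix to within $O(\rho)$. We show that for general Lipschitz metrics the right error is $\rho^{2/3}$. Up to factors polynomial in $n$ and $\log(1/\rho)$, polynomially many calls achieve this error for every distribution, metric and set of constraints. For $2/3<\gamma<1$, error $\rho^\gamma$ takes $\rho^{-(3\gamma/2-1)n\pm O(1)}$ calls, and the lower bound holds for a quadratic metric. Error $K\rho$ takes $\rho^{-\Theta(n^2/\sqrt K)}$ calls, for $K$ between an absolute constant and $n^2$. The lower bounds apply to all randomized algorithms, however large their sample and whatever classifier they output.

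## 1 Introduction

Classifiers are often judged by a non-linear function of their confusion matrix, such as the G-mean, the worst-class error or an $F_1$-measure. Narasimhan et al. (2022) gave a general framework for such goals. They optimize over the set of achievable confusion matrices and access this set through a *linear minimization oracle* (LMO). This is a learner that takes a loss matrix and returns a classifier within $\rho$ of the Bayes risk.

Their problem statement allows arbitrary functions of the confusion matrix, but their algorithms need a convex or ratio-of-linear metric. The macro $F_1$-measure, one of their own examples, is neither. The only other method they discuss is a search over loss matrices, whose cost is exponential in $n^2$. They close by asking for lower bounds on the number of LMO calls, and whether their dependence on the LMO error is optimal. For general metrics, these two questions have to be answered together:

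> *How many calls to an LMO with error $\rho$ are needed to optimize an arbitrary Lipschitz function of the confusion matrix to within $\epsilon$?*

Known techniques give two upper bounds. Querying a grid of loss matrices gives $\epsilon=O(\rho)$ with $\rho^{-O(n^2)}$ calls. Estimating each class probability with the Probing reduction of Langford and Zadrozny (2005), and then searching over plug-in classifiers, gives $\epsilon=O(n\sqrt\rho)$ with polynomially many calls.

We determine the trade-off between these points (Table 1). The exponent $n^2$ of the grid search is necessary for error $O(\rho)$. It falls to order $n$ once a loss of a factor $n^2$ is accepted, and its dependence on $n$ disappears exactly at $\epsilon=\rho^{2/3}$.

**Table 1:** Number of LMO calls for Lipschitz metrics. In the second row, $n$ is fixed and $\rho\to0$.

| Error $\epsilon$ | Necessary | Sufficient |
|---|---|---|
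| $K\rho$, with $C_0\le K\le n^2$ | $\rho^{-\Omega(n^2/\sqrt K)}$ | $\rho^{-O(n^2/\sqrt K)}$ |
| $\rho^\gamma$, with $2/3<\gamma<1$ | $\rho^{-(n-2)(3\gamma/2-1)+o(1)}$ | $\rho^{-(n-1)(3\gamma/2-1)-10/3-o(1)}$ |
| $\tilde O(n^4\rho^{2/3})$ | – | $\tilde O(n^2\rho^{-10/3})$ |

### 1.1 Further Related Work

Lower bounds for optimization with an LMO include those of Jaggi (2013) and Lan (2013) and, more recently, Grimmer and Liu (2026) and Pokutta (2026). They concern convex objectives over specially designed sets. Our feasible set must come from a classification problem, and our oracle returns a whole classifier, which the learner can evaluate and combine with others. Theorem 5 shows that this structure changes the answer. Hiding a small improvement in a random location is a standard device in oracle lower bounds (Nemirovski and Yudin, 1983).

Our upper bounds build one class probability model that serves all loss matrices. This is an omnipredictor in the sense of Gopalan et al. (2022), with the Bayes classifier as the benchmark. Hu et al. (2026) and Rivkin et al. (2026) study the *sample* complexity of multiclass omniprediction against a given hypothesis class. The latter also use hidden random signs in their lower bounds. We count the loss matrices that must be submitted to an inexact learner.

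We borrow several tools. Recovering squared error from a sweep of thresholds is the idea behind Probing. Our update rule is the one used for multicalibration and decision calibration (Hébert-Johnson et al., 2018; Zhao et al., 2021). We also use the determinant potential from linear bandits (Dani et al., 2008) and hyperplane cuttings (Chazelle and Friedman, 1990).

The exponent $2/3$ appears in the comparison inequality of Audibert and Tsybakov (2007), which converts squared error to excess risk when little mass lies near the decision boundary. Our algorithm needs no such margin condition, because it finds and tests the boundaries near which mass accumulates.

### 1.2 Contributions

- We show that, for a smooth quadratic metric, improving on the exponent $2/3$ requires a number of calls exponential in $n$ (Section 3).
- We give an algorithm that attains the exponent $2/3$ with polynomially many calls. For smaller errors, it matches the exponent of the lower bound up to an additive constant. It also handles any number of non-convex constraints (Section 4).
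- We determine the exponent, up to a constant factor, when the target error is a multiple of $\rho$ (Section 5).

The longer proofs are collected in Appendix A.

## 2 Preliminaries and Examples

**Notations.** We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, $e_j$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector and $t_+=\max(t,0)$. Matrix norms are entrywise. We set $\Lambda=\log_2(n/\rho)$. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.1 Metrics and Oracles

Examples $(X,Y)$ are drawn from a distribution $D$ on $\mathcal X\times[n]$, with $\eta_i(x)=\mathbf P(Y=i\mid X=x)$. We take $\mathcal X=\mathbb R^q$ with $q\ge n$, although the upper bounds hold for any instance space. A randomized classifier $g:\mathcal X\to\Delta_n$ has confusion matrix $C[g]=\mathbf E[\eta(X)g(X)^\top]$. The set of all such matrices is $\mathcal C$.

A *metric* is a real function $\psi$ on the non-negative $n\times n$ matrices with entries summing to one. Lower values are better. We assume that $\psi$ is 1-Lipschitz in the $\ell_1$-norm, which holds in particular if it is 1-Lipschitz in the $\ell_2$-norm.

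**Example 1 (A quadratic metric).** The metric
$$\psi^{\rm quad}(C)=1-\frac12\sum_{i}\Big(C_{i1}-\frac1n\sum_kC_{k1}\Big)^2$$
rewards a classifier whose first prediction is informative about the label. It is 1-Lipschitz and 1-smooth in the $\ell_2$-norm. Of the properties used in the Frank-Wolfe analysis of Narasimhan et al. (2022), it lacks only convexity.

A *loss matrix* is a matrix $L\in[0,1]^{n\times n}$, with columns $L_1,\dots,L_n$. The regret of $g$ is
$$\operatorname{Reg}(g;L)=\langle L,C[g]\rangle-\min_{C\in\mathcal C}\langle L,C\rangle.$$

**Definition 1 (Linear minimization oracle).** A $\rho$-LMO for $D$ takes a loss matrix $L$ and returns a classifier $g$ with $\operatorname{Reg}(g;L)\le\rho$, together with $C[g]$.

This is the oracle of Narasimhan et al. (2022) with no failure probability and no error in the reported matrix, which only strengthens the lower bounds. Our algorithms never use the reported matrix.

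### 2.2 The Learning Problem

An algorithm is given $n,\rho,\epsilon$ and $\psi$. It fixes a finite sample size, receives an i.i.d. sample from $D$, and makes at most $T$ adaptive LMO calls. It may randomize, evaluate the returned classifiers anywhere, and output any classifier $g$. It has *error $\epsilon$* if, for every $D$ and every $\rho$-LMO, with probability at least $2/3$,
$$\psi(C[g])\le\inf_{C\in\mathcal C}\psi(C)+\epsilon.$$

**Definition 2 (Oracle complexity).** $T_n(\rho,\epsilon)$ is the least $T$ such that every metric has an algorithm with $T$ calls and error $\epsilon$.

### 2.3 Plug-in Classifiers

For a model $p:\mathcal X\to\Delta_n$, the plug-in classifier $g_{p,L}$ predicts the smallest $j$ minimizing $\langle p(x),L_j\rangle$. We control its regret through binary comparisons. For $w\in\mathbb R^n$ and $p,\eta\in\Delta_n$, let
$$\ell_w(p,\eta)=|\langle\eta,w\rangle|\cdot\mathbb 1\big(\langle p,w\rangle\langle\eta,w\rangle\le0\big).$$
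Define $\ell^\circ_w$ in the same way with a strict inequality.

**Lemma 3 (Pairwise regret).** If $\ell_w(p,\eta)\ne0$, then $\ell_w(p,\eta)$ and $|\langle p,w\rangle|$ are both at most $|\langle\eta-p,w\rangle|$. The conditional regret of $g_{p,L}$ at $x$ is at most $\max_{j<k}\ell_{L_j-L_k}(p(x),\eta(x))$.

*Proof.* Two numbers with non-positive product are each at most their distance in absolute value. For the second claim, let $j$ be the plug-in prediction, $k$ a Bayes prediction and $w=L_j-L_k$. Then $\langle p,w\rangle\le0\le\langle\eta,w\rangle$, so the conditional regret $\langle\eta,w\rangle$ equals $\ell_w=\ell_{-w}$. ∎

## 3 Lower Bound for a Smooth Metric

We start with a distribution whose class probability vectors are uniform on a small ball. All hyperplanes through the center are then equally good for $\psi^{\rm quad}$. We pick one at random and split every point within distance $h$ of it into two points, displaced by $\pm2h$ in the normal direction. The direction of displacement is a random function of the instance, so it cannot be learned from the sample.

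Ignoring factors that depend on $n$, the slab has mass $h$, and a classifier that uses the split gains $\epsilon\approx h^2$. A decision boundary at angle $\theta$ to the slab separates a mass of only $h^2/\theta$ of the split pairs. Ignoring the split therefore costs the oracle $h^3/\theta$. It can do so unless the query finds the hidden direction to within an angle of about $\epsilon^{3/2}/\rho$.

**Theorem 4 (Lower bound for the quadratic metric).** Let $n\ge3$ and $\rho,\epsilon\in(0,1)$ satisfy $2^{10}n^8\epsilon^{3/2}\le\rho$. Every algorithm with error $\epsilon$ for $\psi^{\rm quad}$ needs
$$T\ \ge\ \frac1{n^2}\left(\frac{\rho}{2^{10}\,n^8\,\epsilon^{3/2}}\right)^{n-2}.$$

*Proof.* See Appendix A.2.

Monotonicity does not remove the difficulty. Appendix A.2 also gives a bound with exponent $n-4$ for a smooth metric that decreases in the diagonal entries and is non-decreasing in the others.

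## 4 Algorithm for General Metrics and Constraints

Algorithm 1 maintains a class probability model and compares its plug-in classifiers with the oracle on a set of test losses. When the oracle does clearly better on a test, its answer is used to correct the model. The metric is used only in the last line.

> **Algorithm 1: Test and Correct**
>
> 1. **Initialize:** $p\equiv\mathbf 1/n$.
> 2. Choose a finite set $\mathcal T$ of loss matrices, using $p$ and fresh examples.
> 3. For each $L\in\mathcal T$, call the LMO to get $g_L$. Estimate $\langle L,C[g_{p,L}]-C[g_L]\rangle$ to within $\rho$ on fresh examples.
> 4. **If** the estimate is at least $2\rho$ for some $L$, replace $p(x)$ by the Euclidean projection of $p(x)+\frac\rho nL\,(g_{p,L}(x)-g_L(x))$ onto $\Delta_n$, and return to line 2.
> 5. **Output:** the mixture of plug-in classifiers of $p$ that minimizes $\psi$ on a fresh sample.

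The main difficulty is line 2. A few tests must certify $p$ for all loss matrices, although the mass of $p(X)$ may concentrate near many hyperplanes.

We choose the tests greedily. Roughly, a point near a hyperplane is covered if the normal of that hyperplane is a bounded combination of the normals of tested hyperplanes that also pass near the point. After $\tilde O(n/\mu)$ greedy choices, every hyperplane has uncovered mass at most $\mu$. Up to factors in $n$ and logarithms, covered points contribute regret $\rho/\mu$ and uncovered points contribute $\sqrt{\mu\rho}$. These balance at $\rho^{2/3}$. Running the procedure separately on small cells of hyperplanes gives the rest of the trade-off.

**Theorem 5 (Guarantee for Test and Correct).** Let $n\ge2$, $\rho\in(0,1/4]$ and $\theta\in(0,1]$. Set $J=1$ if $\theta=1$, and $J=c_n\theta^{-(n-1)}$ otherwise, where $c_n$ depends only on $n$. The tests can be chosen so that Algorithm 1 makes $O(n^2\Lambda^2J\rho^{-10/3})$ calls, uses $\operatorname{poly}(n,1/\rho,\log J)$ examples, and has error
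$$\epsilon=O\Big(n^4\Lambda^2\big(\rho+(\rho\theta)^{2/3}\big)\Big)$$
for every metric. For a feasible problem with any number of 1-Lipschitz constraints $\phi_k(C)\le0$, line 5 can be modified so that the optimality gap and all constraint violations are at most $\epsilon$.

*Proof.* See Appendix A.3.

For error $\rho^\gamma$, we take $\theta$ to be $\rho^{3\gamma/2-1}$ divided by a large multiple of $n^6\Lambda^3$. Together with Theorem 4, this gives the following.

**Corollary 6 (The exponent of the trade-off).** Fix $n\ge3$ and $\gamma\in(2/3,1)$. As $\rho\to0$,
$$(n-2)\Big(\frac{3\gamma}2-1\Big)-o(1)\ \le\ \frac{\log T_n(\rho,\rho^\gamma)}{\log(1/\rho)}\ \le\ (n-1)\Big(\frac{3\gamma}2-1\Big)+\frac{10}3+o(1).$$

The two sides differ by less than $4$ for every $n$. In particular, no algorithm with $\operatorname{poly}(n,1/\rho)$ calls has error $\operatorname{poly}(n)\rho^\gamma$ for any fixed $\gamma>2/3$.

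## 5 Errors Proportional to the Oracle Error

For convex metrics, Narasimhan et al. (2022) lose only a dimension-free factor over $\rho$. We now ask what such a guarantee costs in general.

The regret for a loss matrix can be spread over order $n^2$ pairwise boundaries, each of which the oracle can afford to ignore. If the total is $K\rho$, a query must find about a $1/K$ fraction of these boundaries at once. This forces it to guess about $n/\sqrt K$ columns of the matrix, each with order $n$ free entries.

**Theorem 7 (Complexity of a constant-factor guarantee).** There is an absolute constant $C_0$ such that, for $n\ge6$, $C_0\le K\le n^2$ and $\rho\le n^{-C_0}$,
$$\log T_n(\rho,K\rho)=\Theta\Big(\frac{n^2}{\sqrt K}\,\log\frac1\rho\Big).$$

*Proof.* See Appendix A.4.

For constant $K$, the exhaustive search over loss matrices is thus optimal up to a constant factor in the exponent. For the smaller class of metrics that are 1-Lipschitz in the $\ell_2$-norm, the same instances show that error $O(\rho)$ needs $\rho^{-\Omega(n^{7/4})}$ calls.

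## 6 Conclusions

We have shown that a polynomial number of calls and a linear dependence on the oracle error cannot both be kept for general Lipschitz metrics. With polynomially many calls, the best exponent of $\rho$ is $2/3$. With error $O(\rho)$, the number of calls is exponential in $n^2$.

Several questions remain. First, we count calls and examples, and do not bound running time. Both the greedy choice of tests and line 5 involve non-convex searches.

Second, our lower bounds hold for particular metrics, and specific metrics such as the macro $F_1$-measure may be easier.

Third, the lower bounds use the LMO only through Definition 1. They do not apply to a learner that is handed a class probability model with $\ell_1$-error $\rho$, or whose oracle accepts costs that vary with the instance.

Finally, the additive gap in Corollary 6 leaves the exact exponent open for small $n$.

## Appendix A. Proofs

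### A.1 Two Lemmas for the Lower Bounds

Let $Z$ be a random vector of dimension at most $n-1$, and let $s$ be an independent uniform sign. Fix a map $p(Z)\in\Delta_n$ and a family of maps $v_u$ with $p(Z)\pm v_u(Z)\in\Delta_n$. Let $D_u$ be the distribution with instance $(Z,s)$ and $\eta=p(Z)+sv_u(Z)$, and let $D_0$ be the one with $\eta=p(Z)$. Write $\mathcal C_u$ and $\mathcal C_0$ for their sets of confusion matrices.

**Lemma 8 (Hidden splits).** Suppose that $u$ is drawn from a distribution for which:

1. for each loss matrix $L$, the probability that $\operatorname{Reg}(g_{p,L};L)>\rho$ under $D_u$ is at most $\delta$;
2. for every $u$, $\inf_{\mathcal C_u}\psi\le\inf_{\mathcal C_0}\psi-2\epsilon$.

Then every algorithm with error $\epsilon$ for $\psi$ needs $T\ge2/(3\delta)$.

*Proof.* Let $N$ be the algorithm's sample size and $M$ a large integer. Let $\omega$ be uniform on $\{\pm1,\dots,\pm M\}$ and independent of $Z$. Draw independent uniform signs $\sigma(1),\dots,\sigma(M)$, and set $\sigma(-\omega)=-\sigma(\omega)$. We run the algorithm on the distribution with
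$$X=(Z,\omega),\qquad\eta(X)=p(Z)+\sigma(\omega)v_u(Z).$$
For every $\sigma$, the pair $(Z,\sigma(\omega))$ has the law of $(Z,s)$. Hence the achievable set is $\mathcal C_u$, and $g_{p,L}$ has the same regret as under $D_u$. Its confusion matrix is $\mathbf E[p\,g_{p,L}^\top]$, which does not depend on $(u,\sigma)$. Our LMO returns $g_{p,L}$ when its regret is at most $\rho$, and a Bayes classifier otherwise.

Consider a *reference run* with the same sample and internal randomness, in which every call is answered by $g_{p,L}$. With probability at least $1-N^2/M$, the sampled values $|\omega_i|$ are distinct. Given this event, the signs $\sigma(\omega_i)$ are independent and uniform. The labels therefore have conditional laws $p(Z_i)$ whatever $u$ is, and the reference queries are independent of $u$. By condition 1, the actual and reference runs differ with probability at most $T\delta+N^2/M$.

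Let $g$ be the output of the reference run. Then $\mathbf E[p\,g^\top]\in\mathcal C_0$, and
$$C[g]-\mathbf E[p\,g^\top]=\frac1M\sum_{\omega=1}^M\sigma(\omega)B_\omega,\qquad B_\omega=\tfrac12\mathbf E_Z\big[v_u(Z)\big(g(Z,\omega)-g(Z,-\omega)\big)^\top\big].$$
The entries of $B_\omega$ lie in $[-1,1]$. Condition on $u$, the sample, the internal randomness and the signs at the sampled values of $\omega$. The matrices $B_\omega$ are then fixed, and the other signs are independent and uniform. So each entry of the difference has expected absolute value at most $N/M+M^{-1/2}$.

As $M\to\infty$, it follows that $\psi(C[g])>\inf_{\mathcal C_0}\psi-\epsilon$ with probability $1-o(1)$. By condition 2, such an output fails. The success probability, averaged over $(u,\sigma)$, is thus at most $T\delta+o(1)$, and it must be at least $2/3$. ∎

For the next lemma, let $z$ be uniform in the unit ball of $\mathbb R^k$, where $2\le k\le n$. For a unit vector $u$ and $h\in(0,1/2]$, define the *split of $z$ along $u$* by
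$$z'=z+2hs\,u\,\mathbb 1(|\langle z,u\rangle|\le h).$$
Then $\|z'\|_2\le2$. Let $\beta(h)=\mathbf P(|z_1|\le h)$. The density of $z_1$ is even and non-increasing on $[0,1]$, so $\beta(h)\ge h$.

**Lemma 9 (Splitting a slab).**

1. $\mathbf E\langle z',u\rangle_+\ge\mathbf E\langle z,u\rangle_++h\beta(h)/2$.
2. Let $A(z)=\langle\alpha,z\rangle+\alpha_0$ with $\|\alpha\|_2\le1$. If $\alpha=0$ or $\sin\angle(\alpha,u)\ge\theta$, then
$$\mathbf E\big[|A(z')|\,\mathbb 1(A(z)A(z')\le0)\big]\le4nh^3/\theta.$$

*Proof.* If $t=\langle z,u\rangle\in[-h,h]$, averaging over $s$ increases the positive part by $(t+2h)/2-t_+=h-|t|/2\ge h/2$. This proves part 1.

In part 2, the integrand vanishes if $\alpha=0$. Otherwise it is at most $2h$, and it is non-zero only when $|\langle z,u\rangle|\le h$ and $|A(z)|\le2h\|\alpha\|_2$. In the plane spanned by $u$ and $\alpha$, these conditions define a parallelogram of area at most $8h^2/\theta$. The projection of $z$ onto a plane has density at most $k/(2\pi)$. The expectation is therefore at most $8kh^3/(\pi\theta)\le4nh^3/\theta$. ∎

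### A.2 Proof of Theorem 4 (Lower Bound for the Quadratic Metric)

Let $k=n-1$, and let $V$ be a linear isometry from $\mathbb R^k$ onto the vectors of $\mathbb R^n$ with zero sum. Set
$$P(z)=\frac{\mathbf 1}n+\frac{Vz}{2n},\qquad h=8n^{3/2}\epsilon^{1/2},\qquad\theta=\frac{2n^3h^3}{\rho}=\frac{2^{10}n^{15/2}\epsilon^{3/2}}\rho.$$
The hypothesis gives $\theta\le1$, and hence $h\le1/2$. Also $P(z)\in\Delta_n$ whenever $\|z\|_2\le2$. We apply Lemma 8 with $Z=z$, $p=P(z)$ and $\eta=P(z')$, where $z'$ is the split along a uniformly random unit vector $u$.

*Condition 1.* Fix $L$. For each difference $w$ of two columns, the map $z\mapsto\langle P(z),w\rangle$ is affine with gradient $\alpha_w=V^\top w/(2n)$, of norm at most one. Suppose that every non-zero $\alpha_w$ has $\sin\angle(\alpha_w,u)\ge\theta$. Lemmas 3 and 9 then give
$$\operatorname{Reg}(g_{p,L};L)\le\frac{n^2}2\cdot\frac{4nh^3}\theta=\rho.$$
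The squared sine of the angle between $u$ and a fixed line has law $\mathrm{Beta}(\frac{k-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{k-1}2,1)$, because the ratio of their densities is increasing. So the sine is below $\theta$ with probability at most $\theta^{k-1}$. Condition 1 holds with $\delta=n^2\theta^{n-2}/2$.

*Condition 2.* We have $\psi^{\rm quad}(C)=1-\frac12\|V^\top Ce_1\|_2^2$. Let
$$a=\mathbf E(z_1)_+\ge\tfrac12\mathbf Ez_1^2=\frac1{2(n+1)}.$$
Under $D_0$, every classifier has $V^\top C[g]e_1=\mathbf E[z\,g_1]/(2n)$, which has norm at most $a/(2n)$. Under $D_u$, predict class 1 exactly when $\langle z',u\rangle>0$. By Lemma 9, the corresponding vector has component at least $(a+h^2/2)/(2n)$ along $u$. The optimal value therefore decreases by at least
$$\frac{ah^2}{8n^2}\ge\frac{h^2}{32n^3}=2\epsilon.$$

Lemma 8 now gives $T\ge n^{-2}\theta^{-(n-2)}$, which implies the theorem. ∎

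*A monotone variant.* For $n\ge5$, give classes 1 and 2 probability $1/3$ everywhere. Carry out the construction on the other $n-2$ classes, scaled by $1/3$, and use
$$\psi(C)=\tfrac12\Big(1+\sum_{i\ne j}C_{ij}-\sum_iC_{ii}\Big)-\tfrac14\|V^\top Ce_1\|_2^2.$$
Its partial derivatives equal $-1/2$ on the diagonal and lie in $[0,1]$ elsewhere. The first term is the 0-1 loss. It is always at least $2/3$, with equality for every classifier that predicts only classes 1 and 2. The argument above therefore applies with $k=n-3$ and different absolute constants, and gives the exponent $n-4$.

### A.3 Proof of Theorem 5 (Guarantee for Test and Correct)

We first analyze the correction loop and the output step. Neither depends on how the tests are chosen.

**Lemma 10 (Correction loop).** If the estimates in line 3 are accurate, Algorithm 1 makes at most $n/\rho^2$ updates. The final model satisfies $\operatorname{Reg}(g_{p,L};L)\le4\rho$ for all $L$ in the final test set.

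*Proof.* At an update, let $v=L(g_{p,L}-g_L)$, which takes values in $[-1,1]^n$. We have $\mathbf E\langle\eta,v\rangle\ge\rho$. By the definition of $g_{p,L}$, we also have $\langle p,v\rangle\le0$ pointwise. Projection does not increase the distance to $\eta$, so $\mathbf E\|\eta-p\|_2^2$ decreases by at least $2\rho^2/n-\rho^2/n$. It is initially at most one. At termination, each tested plug-in classifier has risk at most $3\rho$ above that of $g_L$, whose regret is at most $\rho$. ∎

**Lemma 11 (From losses to metrics).** Suppose that for every loss matrix $L$, some plug-in classifier of $p$ has regret at most $\xi$ for $L$. With $\operatorname{poly}(n,1/\xi)$ examples and probability at least $0.9$, line 5 has error at most $4\xi$. With constraints, the same bound holds for the optimality gap and the violations.

*Proof.* Let $\mathcal P$ be the convex hull of the matrices $C[g_{p,L}]$. For $C\in\mathcal C$, duality gives
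$$\operatorname{dist}_1(C,\mathcal P)=\max_{\|A\|_\infty\le1}\ \inf_{C'\in\mathcal P}\langle A,C'-C\rangle\le2\xi.$$
The inequality holds because $(A+\mathbf 1\mathbf 1^\top)/2$ is a loss matrix and the entries of $C'-C$ sum to zero.

Each prediction region of a plug-in classifier is an intersection of at most $n$ halfspaces in $p(x)$. These regions have VC dimension $O(n^2\log n)$, as in the plug-in analysis of Narasimhan et al. (2022). By uniform convergence, with probability at least $0.9$, every mixture has an empirical confusion matrix within $\ell_1$-distance $\xi$ of its true one.

The empirical matrices form a polytope that contains a point within $3\xi$ of each $C\in\mathcal C$. Minimizing $\psi$ over this polytope gives error at most $4\xi$. With constraints, we minimize over the points of the polytope at which every $\phi_k\le3\xi$. ∎

The next lemma constructs the tests. We write $\operatorname{Av}$ for an average over $i\in[N]$.

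**Lemma 12 (Small test sets).** Let $1/\rho\ge4$ be a power of two, let $\mathcal H=\{4\rho,8\rho,\dots,1\}$, and let $\theta\in\mathcal H$. For any $p_1,\dots,p_N\in\Delta_n$, there is a set $W\subset[-1,1]^n$ of size $O(n\Lambda^2J\rho^{-4/3})$ with the following property. If $\eta_1,\dots,\eta_N\in\Delta_n$ satisfy $\operatorname{Av}\ell^\circ_q(p_i,\eta_i)\le5\rho$ for all $q\in W$, then
$$\operatorname{Av}\ell_w(p_i,\eta_i)=O\big(n^2\Lambda^2(\rho+(\rho\theta)^{2/3})\big)\qquad\text{for all }w\in[-1,1]^n.$$

*Proof.* By homogeneity, it suffices to consider $\|w\|_\infty=1$. Put $r_i=\eta_i-p_i$ and $f_h(y)=\min(y^2/h,|y|)$. As a function of $y^2$, $f_h$ is increasing and concave, and it vanishes at zero. Hence
$$y^2\le\sum_jy_j^2\quad\Longrightarrow\quad f_h(y)\le\sum_jf_h(y_j).\tag{1}$$
We also have $f_h\le2f_{2h}$ and $|y|\le f_h(y)+\sqrt{hf_h(y)}$.

**Step 1: sweeps.** For $q\in[-1,1]^n$ and $h\in\mathcal H$, to *sweep* $(q,h)$ means to add to $W$ the vectors $(q-t\mathbf 1)/3$ for all $t\in\rho\mathbb Z\cap[-2h,2h]$. There are at most $5h/\rho$ of them. We claim that a sweep guarantees
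$$\operatorname{Av}\big[f_h(\langle r_i,q\rangle)\,\mathbb 1(|\langle p_i,q\rangle|\le h)\big]=O(\rho).\tag{2}$$

Let $a=\langle p_i,q\rangle\in[-h,h]$ and $y=\langle r_i,q\rangle$. If $|y|<4\rho$, then $f_h(y)<4\rho$. Otherwise, let $b=\min(|y|,h)\ge4\rho$. The open interval between $a$ and $a+\operatorname{sign}(y)b/2$ contains at least $b/(2\rho)-1\ge b/(4\rho)$ of the thresholds $t$. For each of them, $\ell^\circ_{q-t\mathbf 1}(p_i,\eta_i)=|a+y-t|\ge|y|/2$. Since $f_h(y)=|y|b/h$, in both cases
$$f_h(y)\le4\rho+\frac{8\rho}h\sum_t\ell^\circ_{q-t\mathbf 1}(p_i,\eta_i).$$
Each term of the sum has average at most $15\rho$, which proves (2).

**Step 2: coarse scales.** Sweep $(e_j,1)$ for all $j\in[n]$. By (2), $\operatorname{Av}\|r_i\|_2^2=O(n\rho)$.

If $\theta<1$, also take a $\theta$-net in the $\ell_\infty$-norm of the surface of the cube $[-1,1]^n$, of size at most $2n(3/\theta)^{n-1}$. Sweep $(w_0,2h)$ for every net point $w_0$ and every $h\in\mathcal H$ with $\theta\le h\le1/2$.

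We claim that for every $w$ and every $h\in\mathcal H$ with $h\ge\theta$,
$$\operatorname{Av}\big[f_h(\langle r_i,w\rangle)\,\mathbb 1(|\langle p_i,w\rangle|\le h)\big]=O(n^2\rho).\tag{3}$$
For $h=1$, this follows from $\langle r_i,w\rangle^2\le n\|r_i\|_2^2$. For $h<1$, choose a net point with $\|w-w_0\|_\infty\le\theta$. Then $|\langle p_i,w\rangle|\le h$ implies $|\langle p_i,w_0\rangle|\le2h$, and (1) gives
$$f_h(\langle r_i,w\rangle)\le4f_{2h}(\langle r_i,w_0\rangle)+2n\theta^2\|r_i\|_2^2/h.$$
Averaging and applying (2) proves (3).

**Step 3: cells.** Fix $h\in\mathcal H$ with $h<\theta$. We cover the surface of the cube by at most $J$ cells, each *crossed* by at most $\theta N$ indices. If $\theta=1$, we use a single cell with no designated vertices, and declare that all indices cross it.

If $\theta<1$, we use the cutting theorem of Chazelle and Friedman (1990). For any $m$ hyperplanes in $\mathbb R^k$ and any $r\ge1$, it subdivides $\mathbb R^k$ into $O_k(r^k)$ possibly unbounded simplices, the interior of each meeting at most $m/r$ of the hyperplanes. We apply it on each facet of the cube, with $k=n-1$, $r=2/\theta$ and the hyperplanes $\{w:\langle p_i,w\rangle=\pm h\}$. Intersecting with the facet and triangulating gives at most $c_n\theta^{-(n-1)}$ closed simplices in total, and these are the cells.

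An index crosses a cell if one of its two hyperplanes meets the relative interior. If $i$ does not cross a cell and $|\langle p_i,w\rangle|<h$ for some $w$ in it, then by continuity $|\langle p_i,v\rangle|\le h$ at every vertex $v$. We sweep $(v,h)$ for the $n$ vertices of each cell.

**Step 4: greedy tests.** Let $\mu=(\rho\theta)^{1/3}$. We treat each scale $h<\theta$ and each of its cells separately. For every crossing index $i$, initialize $G_i=\rho^2I$. Call $i$ *exposed* to a vector $w$ of the cell if
$$i\text{ crosses the cell},\qquad|\langle p_i,w\rangle|<h,\qquad w^\top G_i^{-1}w>1.$$
While some $w$ in the cell has more than $\mu N$ exposed indices, sweep $(w,h)$ and add $ww^\top$ to $G_i$ for each of those indices.

An update multiplies $\det G_i$ by $1+w^\top G_i^{-1}w>2$. After $t$ updates of $G_i$,
$$2^t\rho^{2n}\le\det G_i\le(\operatorname{tr}G_i/n)^n\le(1+t)^n,$$
so $t=O(n\Lambda)$. Each iteration updates more than $\mu N$ of at most $\theta N$ matrices. The loop therefore stops after $O(n\Lambda\theta/\mu)$ iterations.

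Let $Q$ be the list of vectors swept for this cell, including its vertices. Suppose that, at termination, $w$ lies in the cell, $|\langle p_i,w\rangle|<h$, and $i$ is not exposed to $w$. We claim that
$$\langle r_i,w\rangle^2\le2\rho^2+\sum_{q\in Q}\langle r_i,q\rangle^2\,\mathbb 1(|\langle p_i,q\rangle|\le h).$$
If $i$ does not cross the cell, this holds because $w$ is a convex combination of the vertices. If $i$ crosses it, the Cauchy–Schwarz inequality gives
$$\langle r_i,w\rangle^2\le(r_i^\top G_ir_i)(w^\top G_i^{-1}w)\le r_i^\top G_ir_i,$$
and the claim follows from $\|r_i\|_2^2\le2$. By (1) and (2),
$$\operatorname{Av}\big[f_h(\langle r_i,w\rangle)\,\mathbb 1(|\langle p_i,w\rangle|<h,\ i\text{ not exposed to }w)\big]=O\big(n\Lambda\rho(1+\theta/\mu)\big).\tag{4}$$

The construction of $W$ is now complete, and it used only the $p_i$. Since $|\mathcal H|\le\Lambda$ and $\theta/\mu\le\rho^{-1/3}$, it made $O(n\Lambda^2J\rho^{-1/3})$ sweeps. Each added at most $5/\rho$ vectors, which gives the stated size.

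**Step 5: summing over scales.** Fix $w$, and fix a cell containing it at each scale below $\theta$. Let $y_i=\langle r_i,w\rangle$. Assign $i$ to the smallest $h\in\mathcal H$ with $|\langle p_i,w\rangle|<h$, or to $h=1$ if there is none. Then
$$\ell_w(p_i,\eta_i)\le2f_h(y_i)+4\rho.$$
To see this, suppose the left side is non-zero. By Lemma 3, it is at most $|y_i|$, and $|y_i|\ge|\langle p_i,w\rangle|$. If $h>4\rho$, then $|y_i|\ge h/2$, so $|y_i|\le2f_h(y_i)$. If $h=4\rho$, then either $|y_i|\le4\rho$ or $|y_i|=f_h(y_i)$.

We bound three contributions to $\operatorname{Av}\ell_w$.

- By (3), the indices assigned to scales $h\ge\theta$ contribute $O(n^2\Lambda\rho)$.
- By (4), the unexposed indices at smaller scales contribute $O(n\Lambda^2(\rho+\rho\theta/\mu))$.
- The remaining indices form a set $U$ of size at most $\Lambda\mu N$, and all satisfy $|\langle p_i,w\rangle|\le\theta$. Let $B=O(n^2\rho)$ be the bound in (3) at scale $\theta$. By the Cauchy–Schwarz inequality, they contribute at most
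$$\operatorname{Av}\big[|y_i|\mathbb 1_U\big]\le\operatorname{Av}\big[\big(f_\theta(y_i)+\sqrt{\theta f_\theta(y_i)}\big)\mathbb 1_U\big]\le B+\sqrt{\Lambda\mu\theta B}.$$

Since $\rho\theta/\mu=\sqrt{\mu\theta\rho}=(\rho\theta)^{2/3}$, the lemma follows. ∎

*Proof of Theorem 5.* Round $\rho$ up to a power of two and $\theta$ up to an element of $\mathcal H$. This changes the error bound by at most a constant factor.

In line 2, draw fresh instances $X_1,\dots,X_N$ and construct $W$ from $p_i=p(X_i)$. For each $q\in W$, put in $\mathcal T$ the matrix whose first column is $(-q)_+$ and whose other columns are $q_+$. The plug-in regret for this matrix is at least $\mathbf E\,\ell^\circ_q(p(X),\eta(X))$.

The functions $\ell_w$ and $\ell_w^\circ$ take values in $[0,1]$. Their subgraphs are Boolean combinations of a bounded number of halfspaces, so both classes have pseudo-dimension $O(n)$. By uniform convergence (Haussler, 1992), $N=\operatorname{poly}(n,1/\rho)$ makes their averages over the pairs $(p(X_i),\eta(X_i))$ accurate to within $\rho$, simultaneously for all $w$. Hoeffding's inequality handles line 3. There are at most $n/\rho^2+1$ rounds, so with the stated sample size all these events hold with probability at least $0.9$.

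At termination, Lemma 10 gives $\operatorname{Av}\ell^\circ_q\le5\rho$ for all $q\in W$. Lemma 12 then bounds $\operatorname{Av}\ell_w$, and hence $\mathbf E\,\ell_w$, for all $w$. Summing over pairs of columns in Lemma 3,
$$\operatorname{Reg}(g_{p,L};L)=O\big(n^4\Lambda^2(\rho+(\rho\theta)^{2/3})\big)\qquad\text{for every }L.$$
Lemma 11 gives the error bound. The number of calls is at most $(n/\rho^2+1)\max|W|=O(n^2\Lambda^2J\rho^{-10/3})$. ∎

### A.4 Proof of Theorem 7 (Complexity of a Constant-Factor Guarantee)

**Upper bound.** Let $b=\lfloor\sqrt{K/20}\rfloor$, so that $1\le b\le n$. Let $\mathcal T$ consist of all loss matrices with entries in $\rho\mathbb Z$ and at most $2\lceil n/b\rceil$ distinct columns. Then $|\mathcal T|\le n^n(2/\rho)^{2n\lceil n/b\rceil}$. By Lemma 10, Algorithm 1 makes $\rho^{-O(n^2/\sqrt K)}$ calls and ends with regret at most $4\rho$ on every test.

Partition $[n]$ into $b$ groups of size at most $\lceil n/b\rceil$, and let $L$ have entries in $\rho\mathbb Z$. For two groups, possibly equal, list their columns of $L$ in the original order and repeat the last one until there are $n$. The resulting matrix lies in $\mathcal T$. If the plug-in and Bayes predictions for $L$ at $x$ lie in these two groups, this matrix has the same conditional plug-in regret at $x$ as $L$. Hence $\operatorname{Reg}(g_{p,L};L)\le4b^2\rho$.

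Rounding a general loss matrix down to $\rho\mathbb Z$ changes any regret by at most $\rho$. So Lemma 11 applies with $\xi=5b^2\rho$, and the error is at most $20b^2\rho\le K\rho$.

**Lower bound.** Let $m=\lfloor n/3\rfloor\ge2$. Partition $[n]$ into sets $I_1$ and $I_2$ of size $m$ and a remainder $I_3$. Let $V$ be a linear isometry from $\mathbb R^{m-1}$ into the zero-sum vectors supported on $I_3$. For $(j,k)\in I_1\times I_2$ and $z=(z_0,y)\in\mathbb R\times\mathbb R^{m-1}$, define
$$P_{jk}(z)=\frac25(e_j+e_k)+\frac1{5|I_3|}\sum_{i\in I_3}e_i+\frac{z_0}{20}(e_j-e_k)+\frac{Vy}{10n}.$$
This lies in $\Delta_n$ whenever $\|z\|_2\le2$.

The hidden parameter $u$ consists of independent vectors $a_j$, for $j\in I_1\cup I_2$, each uniform in the unit ball of $\mathbb R^{m-1}$. Let $u_{jk}$ be the unit vector in the direction of $\big(1,(a_j-a_k)/(2n)\big)$.

We apply Lemma 8 with $Z=(j,k,z)$, where $(j,k)$ is uniform and $z$ is uniform in the unit ball of $\mathbb R^m$. We take $p=P_{jk}(z)$ and $\eta=P_{jk}(z')$, where $z'$ is the split along $u_{jk}$. The metric is $\psi(C)=-\operatorname{dist}_1(C,\mathcal C_0)$. Choose $h$ and $\theta$ by
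$$h\beta(h)=80K\rho,\qquad\theta=4n^3h^3/\rho.$$
Since $h^2\le80K\rho$ and $K\le n^2$, we have $\theta=O(n^6\sqrt\rho)$. For large enough $C_0$, this gives $h\le1/2$ and $8n^5\theta\le\rho^{1/3}$.

*Condition 2.* Define a loss matrix by
$$L^*_j=\tfrac34\mathbf 1-\tfrac12e_j-\tfrac14Va_j\quad(j\in I_1\cup I_2),\qquad L^*_j=\tfrac34\mathbf 1\quad(j\in I_3).$$
At $P_{jk}(z)$ with $\|z\|_2\le2$, predictions $j$ and $k$ cost at most $\frac34-\frac3{20}+\frac1{20n}$. All other predictions cost at least $\frac34-\frac1{20n}$. Moreover,
$$\langle P_{jk}(z),L^*_k-L^*_j\rangle=\frac1{20}\Big(z_0+\frac{\langle y,a_j-a_k\rangle}{2n}\Big)=c_{jk}\langle z,u_{jk}\rangle,\qquad c_{jk}\ge\frac1{20}.$$
The least cost is thus an affine function of $z$ minus $c_{jk}\langle z,u_{jk}\rangle_+$. Splitting preserves the mean of the affine part. By Lemma 9, the Bayes risk for $L^*$ under $D_u$ is at least $h\beta(h)/40=2K\rho$ below that under $D_0$.

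Since $\|L^*\|_\infty\le1$, the Bayes confusion matrix under $D_u$ is at $\ell_1$-distance at least $2K\rho$ from $\mathcal C_0$. This is condition 2 with $\epsilon=K\rho$.

*Condition 1.* Fix $L$. For a difference $w$ of two columns, the map $z\mapsto\langle P_{jk}(z),w\rangle$ has a gradient of norm at most one, which does not depend on $u$. Call $(j,k)$ *matched* if one of these gradients is non-zero and makes an angle of sine less than $\theta$ with $u_{jk}$.

By Lemmas 3 and 9, the regret of $g_{p,L}$ conditional on an unmatched pair is at most $2n^3h^3/\theta=\rho/2$. For any pair, the pointwise regret is at most $\|\eta-p\|_1$. This is at most $h/2$ on the slab and zero elsewhere, so the regret conditional on the pair is at most $h\beta(h)/2=40K\rho$. A total regret above $\rho$ therefore requires more than $m^2/(80K)$ matched pairs.

View the matched pairs as edges of a bipartite graph on $I_1\cup I_2$. A component with $v\ge2$ vertices has at most $v^2/4\le(v-1)^2$ edges. So a bipartite graph with $e$ edges has a spanning forest with at least $\sqrt e$ edges. In our case, the matched pairs contain a forest with
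$$t=\big\lceil m/(9\sqrt K)\big\rceil$$
edges.

Fix a forest with $t$ edges, and order them so that each has an endpoint not contained in any earlier edge. Condition on the vectors at all previously seen vertices and at the other endpoint of the current edge. We bound the probability that this edge is matched.

For $\|y\|_2,\|y'\|_2\le1$, the sine of the angle between $(1,y)$ and $(1,y')$ is at least $\|y-y'\|_2/2$. Sines of angles between lines also satisfy the triangle inequality. Hence the values of the new endpoint's vector that match one given gradient form a set of diameter at most $8n\theta$. This set has probability at most $(8n\theta)^{m-1}$.

There are at most $n^2$ gradients per edge and at most $m^{2t}$ forests. So condition 1 holds with
$$\delta=\big(n^4(8n\theta)^{m-1}\big)^t\le\rho^{(m-1)t/3}.$$
Lemma 8 gives $T\ge\frac23\rho^{-(m-1)t/3}=\rho^{-\Omega(n^2/\sqrt K)}$. ∎

*The $\ell_2$-norm.* The matrix $L^*-\frac34\mathbf 1\mathbf 1^\top$ has $\ell_2$-norm at most $\sqrt n$. For the metric $-\operatorname{dist}_2(C,\mathcal C_0)$, condition 2 therefore holds with $\epsilon=K\rho/\sqrt n$. Taking $K$ of order $\sqrt n$ gives the bound $\rho^{-\Omega(n^{7/4})}$ stated in Section 5.
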